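# Hampel's theorem for general point estimators without uniform consistency, and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zähle's version of Hampel's theorem derives qualitative robustness in a general statistical model from continuity and locally uniform consistency. It is shown that, up to an asymptotically negligible change of the estimator, quasi-uniform consistency suffices. Pointwise consistency suffices when small parameter balls induce weakly compact sets of laws. It suffices for all continuous models over a given separable parameter space if and only if that space is locally compact. For arbitrary models, a necessary and sufficient condition for the existence of a consistent and asymptotically robust estimator is obtained. For plug-in estimators based on stationary observations, ergodicity of the ideal law replaces mixing assumptions, and the estimator need not be changed.

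## 1 Introduction

Consider a statistical model $(\Omega,\mathcal F,\{\mathbb P^\theta:\theta\in\Theta\})$ whose parameter set carries a metric $d_\Theta$, with closed balls $B(\theta,\delta)$. Let $\mathcal F_1\subset\mathcal F_2\subset\dots\subset\mathcal F$ be $\sigma$-fields, possibly all equal to $\mathcal F$. An estimator at stage $n$ is an $\mathcal F_n$-measurable map. We speak of the *sequence setting* when $\Omega=E^{\mathbb N}$ for a Polish space $E$, $\mathcal F$ is the Borel $\sigma$-field, and $\mathcal F_n$ is generated by the coordinates $X_1,\dots,X_n$.

Throughout, $\Theta_0$ is a nonempty separable subset of $\Theta$. Its points are the ideal parameters. The other points describe perturbations, under which nothing needs to be identifiable. Following Zähle [20], we consider aspects and estimators of the form
$$T_n=V_n\circ U,\qquad \widehat T_n=V_n\circ\widehat U_n .$$
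Here $(\Upsilon,d)$ and $(\Sigma,d_\Sigma)$ are separable metric spaces, $U:\Theta_0\to\Upsilon$ is a map, $V_n:\Upsilon\to\Sigma$ is Borel, and $\widehat U_n$ is an $\Upsilon$-valued estimator. *Consistency* means that $\widehat U_n\to U(\theta)$ in $\mathbb P^\theta$-probability for each $\theta\in\Theta_0$. We call $\Upsilon$ *convex* if it is a convex subset of a normed space, with the norm metric. The Prohorov metric is denoted by $\rho$.

**Definition 1.1.** (i) The sequence $(\widehat T_n)$ is *asymptotically robust at* $\Theta_0$ if for all $\theta_1\in\Theta_0$ and $\varepsilon>0$ one can find $\delta>0$ and $n_0$ with
$$\rho(\mathbb P^{\theta_1}\circ\widehat T_n^{-1},\mathbb P^{\theta_2}\circ\widehat T_n^{-1})\le\varepsilon\qquad\text{for all }\theta_2\in B(\theta_1,\delta),\ n\ge n_0 .$$

(ii) It is *finite-sample robust at* $\Theta_0$ if each map $\Theta\ni\theta\mapsto\mathbb P^\theta\circ\widehat T_n^{-1}$ is weakly continuous at the points of $\Theta_0$.

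(iii) It is *robust at* $\Theta_0$ if it has both properties.

For $\Theta=\Theta_0$ this is the definition of [20], which extends that of Hampel [8]. For $\Theta\ne\Theta_0$ it demands more, since [20] confines $\theta_2$ to $\Theta_0$. Put
$$p_n(\theta_2;\theta_1,\varepsilon):=\mathbb P^{\theta_2}\big[d(\widehat U_n,U(\theta_1))>\varepsilon\big].$$
The main theorem of [20], Theorem 2.1 there, obtains asymptotic robustness from two conditions.

**(a)** For all $u\in U(\Theta_0)$ and $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that $d_\Sigma(V_n(u),V_n(u'))\le\varepsilon$ whenever $d(u,u')\le\eta$ and $n\ge n_0$.

**(b)** For all $\theta_1\in\Theta_0$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that $p_n(\theta_2;\theta_1,\varepsilon)\le\varepsilon$ for all $\theta_2\in B(\theta_1,\delta)$ and $n\ge n_0$.

We have regrouped the hypotheses slightly. For $\Theta=\Theta_0$, condition (b) is equivalent to continuity of $U$ together with the locally uniform consistency assumed in [20]. The uniformity is the demanding part. In [20] it is verified case by case, for instance from mixing rates or from Cramér–Rao efficiency. We determine how much of it is needed.

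1. In every model, (b) can be weakened from "for all $n\ge n_0$" to "for at least one $n$ in suitable finite sets" (Theorem 2.2). The estimator has to be changed. If $\widehat U_n$ converges at some deterministic rate, the change occurs only on events of vanishing probability.
2. If small balls induce weakly compact sets of laws, no uniformity is needed: $n_0$ may depend on $\theta_2$ (Theorem 2.3). This covers all continuous models over locally compact spaces. Over every other metric space there is a Gaussian counterexample (Theorem 2.5).
3. In every model, a consistent and asymptotically robust estimator exists if and only if certain finite families of limits of mixtures can be told apart (Theorem 2.6).

Hampel-type theorems concerning a given estimator are available for independent observations [3, 8, 10, 14], for mixing sequences [19, 20], and for processes under various other notions of closeness [1, 2, 6, 17, 18]. The existence of consistent estimators from independent observations was characterized by Le Cam and Schwartz [12]. For general models, the closest result known to us is due to Mauldin, Preiss and von Weizsäcker [13]. They obtain strongly consistent estimators when the parameter space is $\sigma$-compact, the model is continuous, and singular priors have singular mixtures. For locally compact $\Theta=\Theta_0$, Theorem 2.3(i) should be seen as a locally uniform counterpart of their theorem. Our existence results require neither $\sigma$-compactness nor identifiability outside $\Theta_0$. The use of minimax duality and closed convex hulls comes from testing theory; see Kraft [9] and, for the general form, Larsson, Ramdas and Ruf [11]. Example 2.7 shows that separating two hypotheses at a time does not suffice here.

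Section 2 states the criteria. Section 3 treats plug-in estimators for stationary observations, dominated models, and functionals of the law of a whole process. Section 4 proves the criteria. Two remarks conclude the Introduction.

**Remark 1.2.** In the sequence setting, call the model *continuous* if $\theta\mapsto\mathbb P^\theta$ is weakly continuous. In such a model every sequence of continuous estimators is finite-sample robust, by the continuous mapping theorem; cf. [20, Theorem 2.5]. ◇

**Remark 1.3.** A change of the estimator cannot be avoided in general. Let $\Theta=\Theta_0=[0,1]$, $X_i=\theta$ almost surely, $U=0$, and $\widehat U_n=(1-|nX_1-1|)^+$. This estimator is continuous, and for each $\theta$ it is eventually exact. It is not asymptotically robust at $0$, because it equals $1$ under $\theta=1/n$. ◇

## 2 Criteria for robustness

The following lemma is essentially contained in Theorems 2.1 and 2.4 of [20].

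**Lemma 2.1.** *Condition (b) holds if and only if $(\widehat U_n)$ is consistent and asymptotically robust at $\Theta_0$. In this case $U$ is continuous, and under (a) the sequence $(\widehat T_n)$ is asymptotically robust at $\Theta_0$.*

We weaken (b) in two steps.

**(b′)** For all $\theta_1\in\Theta_0$ and $\varepsilon>0$ there is $\delta>0$ such that every infinite set $N\subset\mathbb N$ has a nonempty finite subset $F$ with
$$\min_{n\in F}p_n(\theta_2;\theta_1,\varepsilon)\le\varepsilon\qquad\text{for all }\theta_2\in B(\theta_1,\delta).$$

**(b″)** For all $\theta_1\in\Theta_0$ and $\varepsilon>0$ there is $\delta>0$ such that
$$\limsup_{n\to\infty}p_n(\theta_2;\theta_1,\varepsilon)\le\varepsilon\qquad\text{for all }\theta_2\in B(\theta_1,\delta).$$

Clearly (b) implies (b′). Under (b′), each $\theta_2\in B(\theta_1,\delta)$ has $p_n(\theta_2;\theta_1,\varepsilon)>\varepsilon$ for only finitely many $n$. So (b′) implies (b″), which implies consistency. For $\Theta=\Theta_0$, condition (b″) says exactly that $(\widehat U_n)$ is consistent and $U$ is continuous.

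Condition (b′) is modelled on Arzelà's quasi-uniform convergence; see [4, Section IV.6]. It is strictly weaker than (b). In Remark 1.3 it holds with $F=\{n,n'\}$ for any $n'>2n/\varepsilon$.

**Theorem 2.2.** *Assume (a) and (b′), and let $r_n>0$ with $r_n\to0$. Then there are estimators $\widetilde U_n$ with $\widetilde U_n(\omega)\in\{\widehat U_1(\omega),\dots,\widehat U_n(\omega)\}$ such that $\widetilde T_n:=V_n\circ\widetilde U_n$ has the following properties.*

*(i) $(\widetilde T_n)$ is asymptotically robust at $\Theta_0$.*

*(ii) $d_\Sigma(\widetilde T_n,\widehat T_n)\to0$ in $\mathbb P^\theta$-probability for every $\theta\in\Theta_0$.*

*(iii) $\mathbb P^\theta[\widetilde T_n\ne\widehat T_n]\to0$ for every $\theta\in\Theta_0$ with $\mathbb P^\theta[d(\widehat U_n,U(\theta))>r_n]\to0$.*

In the situation of (iii), all limit laws of $\widehat T_n$ are preserved, under any normalization. The second step uses a compactness condition in the sequence setting.

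**(K)** For every $\theta_1\in\Theta_0$, the set $\{\mathbb P^\theta:\theta\in B(\theta_1,\delta)\}$ is weakly compact for arbitrarily small $\delta>0$.

**Theorem 2.3.** *In the sequence setting, assume (K). Suppose that (b″) holds for some Borel maps $Y_n:\Omega\to\Upsilon$ in place of $\widehat U_n$. These maps may depend on the entire infinite sample.*

*(i) There are estimators $\widetilde U_n$ that satisfy (b). Hence, under (a), $(V_n\circ\widetilde U_n)$ is asymptotically robust at $\Theta_0$. If $\Upsilon$ is convex, the $\widetilde U_n$ can be chosen continuous.*

*(ii) Let $\Theta_0$ be $\sigma$-compact, let $\widehat U_n$ be any estimators, and let $0<r_n\to0$. Then estimators $\widetilde U_n$ satisfying (b) can be chosen such that for every $\theta\in\Theta_0$, $\mathbb P^\theta$-almost surely for all large $n$,*
$$d(\widetilde U_n,U(\theta))\le d(\widehat U_n,U(\theta)),$$
*and $\widetilde U_n=\widehat U_n$ whenever the right-hand side is at most $r_n$. They can be chosen continuous if $\Upsilon$ is convex and the $\widehat U_n$ are continuous.*

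**Remark 2.4.** Let $\Theta=\Theta_0$ and assume (K). By Theorem 2.3 and Lemma 2.1, a consistently estimable $U$ has a consistent and asymptotically robust estimator if and only if $U$ is continuous. Condition (K) holds in every continuous model over a locally compact space. It also holds in some much larger models; see Section 3.3. ◇

The next theorem shows that the conclusion of Remark 2.4 holds for *all* continuous models over a separable space only if that space is locally compact.

**Theorem 2.5.** *Suppose that $\Theta=\Theta_0$ is not locally compact. Then there are continuous functions $U,g_1,g_2,\ldots:\Theta\to[0,1]$ with the following property. In the model of independent observations $X_i\sim\mathrm N(g_i(\theta),1)$, the law of $\sqrt n(\overline X_n-U(\theta))$ tends to $\mathrm N(0,1)$ for every $\theta$, but no consistent estimator of $U$ is asymptotically robust.*

We turn to the exact criterion. It involves a space $\mathcal C$ of functions on $\Omega$, for which there are two choices:

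- $\mathcal C_{\rm m}$, the bounded functions that are $\mathcal F_n$-measurable for some $n$;
- $\mathcal C_{\rm c}$, in the sequence setting, the bounded continuous functions of finitely many coordinates.

Let $\mathcal Q(\theta,\delta)$ be the closed convex hull of the expectations $\{\mathbb E^{\theta'}:\theta'\in B(\theta,\delta)\}$ in the product space $\mathbb R^{\mathcal C}$. It is compact by Tychonoff's theorem, and it consists of positive linear functionals with $Q(1)=1$.

A *rule* is a family $\varphi=(\varphi_u)_{u\in\Upsilon}$ of nonnegative elements of $\mathcal C$, only finitely many of them nonzero, with sum $1$. It is a randomized estimator that reports $u$ with probability $\varphi_u(\omega)$. Its conditional probability of missing $U(\theta)$ by more than $\varepsilon$ is
$$\varphi^{\theta,\varepsilon}:=\sum_{u:\,d(u,U(\theta))>\varepsilon}\varphi_u .$$

**(R)** There is a function $\delta:\Theta_0\times(0,\frac12)\to(0,\infty)$ with the following property. For all $m\in\mathbb N$ and all $\vartheta_j\in\Theta_0$, $\varepsilon_j\in(0,\frac12)$, $Q_j\in\mathcal Q(\vartheta_j,\delta(\vartheta_j,\varepsilon_j))$, $j\le m$, some rule $\varphi$ satisfies
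$$Q_j(\varphi^{\vartheta_j,\varepsilon_j})\le\varepsilon_j,\qquad j=1,\dots,m.\tag{1}$$

The rule and its sample size may depend on $Q_1,\dots,Q_m$. The radii in (R) can always be decreased.

**Theorem 2.6.** *(i) In any model, $U$ has a consistent estimator that is asymptotically robust at $\Theta_0$ if and only if (R) holds for $\mathcal C_{\rm m}$.*

*(ii) In the sequence setting, (R) for $\mathcal C_{\rm c}$ is also sufficient. If $\Upsilon$ is convex, it is necessary and sufficient for the existence of a continuous estimator with these two properties.*

*(iii) In the sequence setting, let $\mathcal C=\mathcal C_{\rm c}$ and suppose that each point of $\Theta_0$ has a neighborhood on which the laws $\mathbb P^\theta$ are tight. For small $\delta$, the set $\mathcal Q(\theta,\delta)$ then consists of probability measures on $\Omega$. With such radii, (R) is equivalent to the condition obtained by replacing (1) with the existence of a Borel map $Y:\Omega\to\Upsilon$ such that*
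$$Q_j[d(Y,U(\vartheta_j))>\varepsilon_j]\le\varepsilon_j,\qquad j=1,\dots,m.\tag{2}$$

Condition (2) involves no sample size. Thus, under local tightness, the existence of continuous robust estimators is decided by the infinite sample alone.

**Example 2.7.** One cannot restrict (R) to $m\le2$. Let $\Omega=\{0\}\cup\mathbb N\cup\{(i,j)\in\mathbb N^2:i\le j\}$, with all subsets in each $\mathcal F_n$. Let $\Theta_0=\{\theta^0,\theta^1\}$, $\Upsilon=\mathbb R$, $U(\theta^s)=s$, $\mathbb P^{\theta^0}=\delta_0$ and $\mathbb P^{\theta^1}=\sum_i2^{-i}\delta_i$. The space $\Theta$ is the vertex set of a weighted tree in which $\theta^0$ and $\theta^1$ are joined by an edge of length $2$. The leaves are the following laws.

- At distance $1/j$ from $\theta^1$ lies $\sum_{i\le j}2^{-i}\delta_{(i,j)}+\sum_{i>j}2^{-i}\delta_i$.
- At distance $1/N$ from $\theta^0$ lie all uniform distributions on $N$ points $(i_l,j_l)$ with disjoint intervals $[i_l,j_l]$.

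Use the indicator of $\{1,\dots,I\}\cup\{(i,j):i\le I\le j\}$ as an estimate. It errs with probability at most $2^{-I}$ on $B(\theta^1,1/I)$. For every $\varepsilon<1/2$, it errs with probability at most $\varepsilon$ on $B(\theta^0,\varepsilon)$. Together with the constant estimates, this gives (R) for $m\le2$.

Now suppose that (b) holds. Applying it at $\theta^1$ with $\varepsilon=2^{-i-1}$ gives $j(i)\ge i$ such that $\widehat U_n(i,j(i))\ge3/4$ for all large $n$. For every $N$ we can choose $N$ disjoint intervals $[i,j(i)]$. Under the corresponding uniform distribution, $\widehat U_n\ge3/4$ almost surely for large $n$. This contradicts (b) at $\theta^0$. ◇

## 3 Examples

### 3.1 Plug-in estimators for stationary observations

Under stationarity the missing uniformity comes for free, and the estimator can be left as it is. We work in the sequence setting and write $\mu f:=\int f\,d\mu$. Let $\psi:E\to[1,\infty)$ be continuous, and let $\Upsilon$ be the set of laws $\mu$ on $E$ with $\mu\psi<\infty$. Its $\psi$-weak topology is metrized by
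$$d(\mu,\nu)=\sum_i2^{-i}|\mu f_i-\nu f_i|+|\mu\psi-\nu\psi|,$$
where the continuous functions $f_i:E\to[0,1]$ determine weak convergence.

Let every $\mathbb P^\theta$ be stationary with marginal $\mu_\theta\in\Upsilon$. By the ergodic theorem, $\widehat m_n:=\frac1n\sum_{i\le n}\delta_{X_i}$ converges almost surely in $\Upsilon$. The limit $M$ is the conditional law of $X_1$ given the invariant $\sigma$-field; see [6, Theorem 1].

**Theorem 3.1.** *Let $\theta\mapsto\mathbb P^\theta$ and $\theta\mapsto\mu_\theta\psi$ be continuous at $\theta_1$. Put $\Theta_0=\{\theta_1\}$ and $U(\theta_1)=\mu_{\theta_1}$.*

*(i) If $\mathbb P^{\theta_1}$ is ergodic, then $(\widehat m_n)$ satisfies (b). Hence, under (a), $(V_n(\widehat m_n))$ is asymptotically robust at $\theta_1$.*

*(ii) Without ergodicity, $(V_n(\widehat m_n))$ is robust at $\theta_1$ for every $\Sigma$ and every equicontinuous family $(V_n)$ if and only if $\theta\mapsto\mathbb P^\theta\circ M^{-1}$ is weakly continuous at $\theta_1$.*

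**Proof.** Let $f:E\to[0,c]$ be continuous. Then $Mf$ is the conditional expectation of $\widehat m_lf$ given the invariant $\sigma$-field, for every $l$. To pass from such $f$ to $\psi$, note that replacing $\psi$ by $\psi\wedge c$ changes $\widehat m_n\psi$ and $M\psi$ in $L^1(\mathbb P^\theta)$ by $\mu_\theta\psi-\mu_\theta(\psi\wedge c)$, and that
$$\lim_{c\to\infty}\lim_{\theta\to\theta_1}\big(\mu_\theta\psi-\mu_\theta(\psi\wedge c)\big)=0.\tag{3}$$

Assume first that the law of $M$ is continuous at $\theta_1$. Put $a_n(\theta):=\|\widehat m_nf-Mf\|_{L^2(\mathbb P^\theta)}$. Then
$$a_l(\theta)^2=\mathbb E^\theta[(\widehat m_lf)^2]-\mathbb E^\theta[(Mf)^2],$$
so $a_l$ is continuous at $\theta_1$. Moreover $a_l(\theta_1)\to0$. The usual splitting into blocks of length $l$ gives $a_n(\theta)\le a_l(\theta)+cl/n$. Hence $a_n(\theta)\to0$ as $(\theta,n)\to(\theta_1,\infty)$. With (3) we obtain $\mathbb E^\theta[d(\widehat m_n,M)]\to0$, and therefore
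$$\mathbb P^\theta\circ\widehat m_n^{-1}\longrightarrow\mathbb P^{\theta_1}\circ M^{-1}\qquad\text{as }(\theta,n)\to(\theta_1,\infty).\tag{4}$$

(i) By Jensen's inequality, $\mathbb E^\theta[(Mf-\mu_{\theta_1}f)^2]\le\mathbb E^\theta[(\widehat m_lf-\mu_{\theta_1}f)^2]$. The right-hand side is continuous at $\theta_1$. By ergodicity, its value at $\theta_1$ tends to $0$ as $l\to\infty$. Together with (3), this gives $\mathbb E^\theta[d(M,\mu_{\theta_1})]\to0$ as $\theta\to\theta_1$. So (4) holds with the point mass at $\mu_{\theta_1}$ as limit, which is (b).

(ii) For necessity, take $V_n$ to be the identity and let $n\to\infty$ in Definition 1.1(i). For sufficiency, let $\theta^k\to\theta_1$ and $n_k\to\infty$. By (4), the laws of $\widehat m_{n_k}$ under $\mathbb P^{\theta^k}$ and under $\mathbb P^{\theta_1}$ have the same limit. Skorohod's theorem, applied to the interlaced sequence, yields random elements $A_k,A_k'$ with these laws and a common almost sure limit. Equicontinuity gives $d_\Sigma(V_{n_k}(A_k),V_{n_k}(A_k'))\to0$ almost surely. So the Prohorov distance of their laws tends to $0$, which proves asymptotic robustness. Finite-sample robustness holds because $V_n(\widehat m_n)$ is continuous on $\Omega$. □

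**Remark 3.2.** On a locally uniformly $\psi$-integrating set, $\mu\mapsto\mu\psi$ is weakly continuous [20, Lemma 3.4]. Thus part (i) contains the i.i.d. result [20, Theorem 3.5(i)]. For stationary observations with continuous finite-dimensional laws, it removes the mixing condition and the local compactness of $E$ from [20, Theorem 3.6]. The perturbed laws need not even be ergodic. ◇

### 3.2 Estimators in dominated models

Let $\Theta=\Theta_0$. Suppose that for each $n$ the restrictions of the $\mathbb P^\theta$ to $\mathcal F_n$ have densities $L_n(\cdot\,;\theta)$ with respect to one $\sigma$-finite measure. The dependence between the observations is arbitrary.

**Theorem 3.3.** *Assume one of the following conditions.*

- *$\Theta$ is locally compact, and all $L_n(\omega;\cdot)$ are continuous.*
- *$\Theta$ is a weakly closed subset of a separable Hilbert space, with the norm metric, and all $L_n(\omega;\cdot)$ are weakly sequentially continuous.*

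*Let (a) hold, let $U$ be continuous, and let $(\widehat U_n)$ be consistent. Then the conclusions of Theorem 2.2 hold, and $(\widetilde T_n)$ is robust.*

**Proof.** Given $\theta_1$ and $\varepsilon$, choose a ball $B=B(\theta_1,\delta)$ on which $d(U(\cdot),U(\theta_1))\le\varepsilon/2$. In the first case take $B$ compact. In the second case give $B$ the weak topology, in which it is compact and metrizable. By Scheffé's lemma, $p_n(\cdot\,;\theta_1,\varepsilon)$ is continuous on $B$. It tends to $0$ pointwise by consistency. So for infinite $N$ the open sets $\{p_n<\varepsilon\}$, $n\in N$, cover $B$, and a finite subcover gives (b′).

Scheffé's lemma also shows that the law of any estimator is $d_\Theta$-continuous in total variation. This gives finite-sample robustness. □

In particular, in these models every $\sqrt n$-consistent estimator of a continuous aspect coincides with a robust estimator with probability tending to one; take $r_n=n^{-1/3}$. The corresponding result [20, Theorem 3.15] leaves the estimator unchanged, but is limited to unbiased Cramér–Rao efficient estimators in models with one real parameter.

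### 3.3 Functionals of the law of an ergodic process

Let $(E,d_E)$ be compact, and let $\Theta$ be the set of all stationary laws on $E^{\mathbb N}$, with $\mathbb P^\theta=\theta$. Equip $\Theta$ with the generalized Ornstein metric [7],
$$\bar d(P,Q):=\min_\lambda\int d_E(x_1,y_1)\,\lambda(dx,dy),$$
where $\lambda$ ranges over the stationary couplings of $P$ and $Q$. Robustness of given estimators for this metric was studied in [17].

**Theorem 3.4.** *Let $\Theta_0$ be a $\bar d$-separable set of ergodic laws, and let $\Upsilon$ be convex. A map $U:\Theta_0\to\Upsilon$ has a consistent estimator that is robust at $\Theta_0$, against all stationary perturbations, if and only if it is $\bar d$-continuous.*

For finite $E$ one may take for $\Theta_0$ the class of all B-processes, for which consistent estimation is due to Ornstein and Weiss [16]. The map $U$ need not be weakly continuous.

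**Proof.** Necessity follows from Lemma 2.1. For sufficiency, note that $\bar d$-convergence implies weak convergence, so the model is continuous. The ball $B(P,\delta)$ is the set of second marginals of a weakly compact set of couplings, so (K) holds. By Theorem 2.3(i) and Remark 1.2, it remains to verify (b″) for some Borel maps $Y_n$.

For $y\in\Omega$, let $P_y$ be the weak limit of the empirical measures of the shifts of $y$, and a fixed stationary law if there is no limit. Let $\lambda$ be an optimal coupling of $P\in\Theta_0$ and $Q\in\Theta$. By the ergodic theorem, the empirical measures of the shifts of $\lambda$-almost every pair $(x,y)$ converge to a stationary coupling of $P$ and $P_y$. These couplings average to $\lambda$. Hence
$$\int\bar d(P,P_y)\,Q(dy)\le\bar d(P,Q).$$

Let $(P_i)$ be dense in $\Theta_0$, and let $Z_n(y)$ be the first of $P_1,\dots,P_n$ that is $\bar d$-nearest to $P_y$. This map is Borel because $\bar d$-balls are weakly closed. It satisfies
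$$\bar d(Z_n(y),P)\le2\bar d(P_y,P)+\min_{i\le n}\bar d(P_i,P).$$
Put $Y_n:=U(Z_n)$. Given $P$ and $\varepsilon$, choose $\eta>0$ such that $d(U(\cdot),U(P))\le\varepsilon$ on $\Theta_0\cap B(P,3\eta)$. For $Q\in B(P,\varepsilon\eta)$ and large $n$, Markov's inequality gives
$$Q[d(Y_n,U(P))>\varepsilon]\le Q[\bar d(P_y,P)>\eta]\le\varepsilon .\qquad\square$$

## 4 Proofs of the criteria of Section 2

We use the following special case of Fan's minimax theorem [5, Theorem 2].

**Theorem 4.1 (Fan).** *Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a nonempty convex set. If $H:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_y\sup_xH(x,y)=\sup_x\inf_yH(x,y)$.*

### 4.1 Three auxiliary lemmas

The first lemma is a weighted and smoothed form of the metric median of Nemirovsky and Yudin [15]. Let $u_1,\dots,u_L\in\Upsilon$, let $w$ be a probability vector, and put $\chi(t):=(3t-1)^+\wedge1$. Define
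$$s_l:=\int_0^\infty\chi\Big(\sum_kw_k\mathbf 1\{d(u_k,u_l)>t\}\Big)\,dt .$$
The score $s_l$ is jointly measurable in the points and weights, and continuous in $w$. The *median* is the first $u_l$ with minimal score. If $\Upsilon$ is convex and $\gamma>0$, the *$\gamma$-median* is the convex combination of the $u_l$ with weights proportional to $(\min_ks_k+\gamma-s_l)^+$. It is continuous in $w$.

**Lemma 4.2.** *If $\sum_kw_k\mathbf 1\{d(u_k,u)>\eta\}\le1/3$, then the median lies within $3\eta$ of $u$, and the $\gamma$-median lies within $3\eta+\gamma$ of $u$.*

**Proof.** By the triangle inequality, the integrand of $s_l$ is $0$ for $t\ge d(u_l,u)+\eta$ and $1$ for $t<d(u_l,u)-\eta$. Thus $|s_l-d(u_l,u)|\le\eta$. Some $u_k$ lies within $\eta$ of $u$, so $\min_ks_k\le2\eta$. Hence, for any $\gamma\ge0$, the inequality $s_l\le\min_ks_k+\gamma$ implies $d(u_l,u)\le3\eta+\gamma$. Both claims follow, the second by convexity of balls. □

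Given any function $\delta:\Theta_0\times(0,\frac12)\to(0,\infty)$, the Lindelöf property of $\Theta_0$ yields pairs $(\vartheta_j,\varepsilon_j)$, $j\in\mathbb N$, with the following property. For all $\theta\in\Theta_0$ and $\varepsilon>0$ there is $j$ with $\varepsilon_j\le\varepsilon$ and $d_\Theta(\theta,\vartheta_j)<\delta(\vartheta_j,\varepsilon_j)$. We call this a *covering sequence*, and write
$$B_j:=B(\vartheta_j,\delta(\vartheta_j,\varepsilon_j)),\qquad\gamma_m:=\min_{j\le m}\varepsilon_j .$$

**Lemma 4.3.** *Let $N_1<N_2<\cdots$, and let $S^{(m)}$ be $\mathcal F_{N_m}$-measurable. Suppose that a covering sequence satisfies*
$$d(U(\theta),U(\vartheta_j))\le2\varepsilon_j\qquad\text{for all }j\text{ and }\theta\in B_j\cap\Theta_0,\tag{5}$$
$$\mathbb P^\theta[d(S^{(m)},U(\vartheta_j))>4\varepsilon_j]\le6\varepsilon_j\qquad\text{for all }j\le m\text{ and }\theta\in B_j.\tag{6}$$
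*Put $m(n):=\max\{m:N_m\le n\}$ and $S_n:=S^{(m(n))}$ for $n\ge N_1$. Then $(S_n)$ satisfies (b), however the earlier terms are chosen.*

**Proof.** Given $\theta_1$ and $\varepsilon$, choose $j$ such that $6\varepsilon_j\le\varepsilon$ and $B_j$ contains a ball around $\theta_1$. By (5) and (6), condition (b) holds on that ball with $n_0=N_j$. □

The last lemma is the familiar device of truncating an estimator by a preliminary one.

**Lemma 4.4.** *Let $(S_n)$ satisfy (b), let $\widehat U_n$ be any estimators, and let $0<c_n\to0$. Put $\widetilde U_n:=\widehat U_n$ if $d(\widehat U_n,S_n)\le2c_n$, and $\widetilde U_n:=S_n$ otherwise. Then $(\widetilde U_n)$ satisfies (b). For any $u\in\Upsilon$, on the event $\{d(S_n,u)\le c_n\}$ we have $d(\widetilde U_n,u)\le d(\widehat U_n,u)$, and $\widetilde U_n=\widehat U_n$ if also $d(\widehat U_n,u)\le c_n$. For convex $\Upsilon$, the same statements hold for*
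$$\widetilde U_n:=S_n+\kappa\big(d(\widehat U_n,S_n)/c_n\big)(\widehat U_n-S_n),\qquad\kappa(t):=(3-t)^+\wedge1 .$$

**Proof.** In both cases $d(\widetilde U_n,S_n)\le3c_n$, which gives (b). Suppose that $d(S_n,u)\le c_n$ and $\widetilde U_n\ne\widehat U_n$. Then $d(\widehat U_n,S_n)>2c_n$, so $d(\widehat U_n,u)>c_n\ge d(S_n,u)$. The remaining claims follow, in the convex case by convexity of the norm. □

### 4.2 Proof of Lemma 2.1

For any law $\nu$, the inequality $\rho(\delta_u,\nu)\le\varepsilon$ is equivalent to $\nu[d(\cdot,u)>\varepsilon]\le\varepsilon$. So the inequality in (b) reads
$$\rho(\delta_{U(\theta_1)},\mathbb P^{\theta_2}\circ\widehat U_n^{-1})\le\varepsilon,$$
and the asserted equivalence follows from the triangle inequality. For $\varepsilon<1$ and $\theta_2\in\Theta_0\cap B(\theta_1,\delta)$, letting $n\to\infty$ gives $d(U(\theta_1),U(\theta_2))\le\varepsilon$. Thus $U$ is continuous.

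Finally, choose $\eta\le\varepsilon$ as in (a) for $u=U(\theta_1)$, and apply (b) with $\eta$. This gives $\rho(\delta_{T_n(\theta_1)},\mathbb P^{\theta_2}\circ\widehat T_n^{-1})\le\varepsilon$ uniformly for large $n$ and for $\theta_2$ in a ball around $\theta_1$. The triangle inequality yields asymptotic robustness. □

### 4.3 Proof of Theorem 2.2

Take a covering sequence for the radii in (b′). If $\theta\in B_j\cap\Theta_0$, then $p_n(\theta;\vartheta_j,\varepsilon_j)\le\varepsilon_j$ for all large $n$. Consistency at $\theta$ therefore gives (5).

*Step 1.* We construct weights on the sample sizes, by the argument behind Mazur's lemma. Fix $m$. Let $K_j$ be the closure in $[0,1]^{\mathbb N}$ of the set of sequences
$$\big((p_n(\theta;\vartheta_j,\varepsilon_j)-\varepsilon_j)^+\big)_{n\in\mathbb N},\qquad\theta\in B_j .$$
Every $x\in K_j$ has finite support. Otherwise, apply (b′) to $N=\{n:x_n>0\}$. For the resulting finite set $F$, the open set $\{y:y_n>0\text{ for all }n\in F\}$ contains $x$ but none of the displayed sequences, a contradiction.

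Let $\mathcal X$ be the set of probability measures on the compact set $K_1\cup\dots\cup K_m$. Let $\mathcal Y$ be the set of finitely supported probability vectors on $\{m,m+1,\dots\}$, and put $H(\pi,w):=\int\sum_kw_kx_k\,\pi(dx)$. By dominated convergence, $\inf_wH(\pi,w)=0$ for every $\pi$. Theorem 4.1 provides $w$ with $\sup_\pi H(\pi,w)\le\gamma_m$. Taking point masses for $\pi$, we obtain
$$\sum_kw_k\,p_k(\theta;\vartheta_j,\varepsilon_j)\le2\varepsilon_j\qquad\text{for all }j\le m,\ \theta\in B_j .\tag{7}$$
Choose $N_m$, strictly increasing in $m$, such that $w$ is supported by $\{m,\dots,N_m\}$.

*Step 2.* Let $S^{(m)}$ be the median of $\widehat U_m,\dots,\widehat U_{N_m}$ with weights $w$. Lemma 4.2 and Markov's inequality give, for all $\theta$, $u$ and $\eta$,
$$\mathbb P^\theta[d(S^{(m)},u)>3\eta]\le3\sum_kw_k\,\mathbb P^\theta[d(\widehat U_k,u)>\eta].\tag{8}$$
By (7), this implies (6). So the sequence $(S_n)$ of Lemma 4.3 satisfies (b). For $n<N_1$ we put $S_n:=\widehat U_1$ and $m(n):=1$.

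*Step 3.* Replacing $r_n$ by $\sup_{k\ge n}r_k$, we may assume that $(r_n)$ is nonincreasing. Define $\widetilde U_n$ by the first formula of Lemma 4.4 with $c_n:=3r_{m(n)}$. Here $c_n\ge r_n$, because $m(n)\le n$. The sequence $(\widetilde U_n)$ satisfies (b), and Lemma 2.1 gives (i). Both $\widetilde U_n$ and $\widehat U_n$ are consistent, so (a) gives (ii). For $\theta$ as in (iii), inequality (8) yields
$$\mathbb P^\theta[d(S_n,U(\theta))>c_n]\le3\sup_{k\ge m(n)}\mathbb P^\theta[d(\widehat U_k,U(\theta))>r_k]\longrightarrow0 .$$
By Lemma 4.4, $\mathbb P^\theta[\widetilde U_n\ne\widehat U_n]\to0$. □

### 4.4 Proof of Theorem 2.6

*Step 1: sufficiency in (i) and (ii).* Take a covering sequence for the radii in (R). Let $\theta\in B_j\cap\Theta_0$. Apply (R) to the pairs $(\vartheta_j,\varepsilon_j)$ and $(\theta,\varepsilon_j)$, with $Q_1=Q_2=\mathbb E^\theta$. If (5) failed, every rule would satisfy $\varphi^{\vartheta_j,\varepsilon_j}+\varphi^{\theta,\varepsilon_j}\ge1$. This would give $1\le2\varepsilon_j$, which is false. Thus (5) holds.

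Fix $m$. Let $\mathcal X$ consist of all tuples $x=(\lambda_1Q_1,\dots,\lambda_mQ_m)$, where $\lambda$ is a probability vector and $Q_j\in\mathcal Q(\vartheta_j,\delta(\vartheta_j,\varepsilon_j))$. This is a compact convex subset of $(\mathbb R^{\mathcal C})^m$. On the product of $\mathcal X$ with the convex set of rules, put
$$H(x,\varphi):=\sum_{j\le m}x_j(\varphi^{\vartheta_j,\varepsilon_j}-\varepsilon_j).$$
By (R), $\inf_\varphi H(x,\varphi)\le0$ for each $x$. Theorem 4.1 provides a single rule $\varphi$ with $\sup_xH(x,\varphi)\le\gamma_m$. In particular,
$$\mathbb E^\theta[\varphi^{\vartheta_j,\varepsilon_j}]\le2\varepsilon_j\qquad\text{for all }j\le m,\ \theta\in B_j .$$

Let $S^{(m)}(\omega)$ be the median of the finitely many points used by $\varphi$, with weights $\varphi_u(\omega)$. For convex $\Upsilon$, use the $\gamma_m$-median instead; it is continuous in $\omega$ when $\mathcal C=\mathcal C_{\rm c}$. In either case $S^{(m)}$ is $\mathcal F_{N_m}$-measurable for some $N_m$, which we may take strictly increasing. For $j\le m$ and $\theta\in B_j$, Markov's inequality gives $\mathbb P^\theta[\varphi^{\vartheta_j,\varepsilon_j}>1/3]\le6\varepsilon_j$. So Lemma 4.2 gives (6). Lemmas 4.3 and 2.1, with constant initial terms $S_n$, provide the required estimator.

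*Step 2: a discretization.* Let $(\vartheta_j,\varepsilon_j)$, $j\le m$, be arbitrary. For $J\subset\{1,\dots,m\}$, put
$$G_J:=\big\{y\in\Upsilon:\ d(y,U(\vartheta_j))<\varepsilon_j\text{ for }j\in J,\ \ d(y,U(\vartheta_j))>\varepsilon_j/2\text{ for }j\notin J\big\}.$$
The nonempty $G_J$ form a finite open cover of $\Upsilon$. Choose points $u_J\in G_J$ and a continuous partition of unity $(h_J)$ with $h_J=0$ outside $G_J$. If $d(y,U(\vartheta_j))\le\varepsilon_j/2$ and $h_J(y)>0$, then $j\in J$, and so $d(u_J,U(\vartheta_j))<\varepsilon_j$. Hence
$$\sum_{J:\,d(u_J,U(\vartheta_j))>\varepsilon_j}h_J(y)\le\mathbf 1\{d(y,U(\vartheta_j))>\varepsilon_j/2\}.\tag{9}$$

*Step 3: necessity in (i) and (ii).* By Lemma 2.1, the given estimator $(\widehat U_n)$ satisfies (b). Let $\delta(\theta,\varepsilon)$ be the radius in (b) for $\theta$ and $\varepsilon/2$. Given $(\vartheta_j,\varepsilon_j)$, $j\le m$, take $n$ beyond the corresponding values of $n_0$. Let $\varphi$ put weight $h_J(\widehat U_n)$ on $u_J$. This is a rule for $\mathcal C_{\rm m}$, and also for $\mathcal C_{\rm c}$ if $\widehat U_n$ is continuous. By (9), $\mathbb E^\theta[\varphi^{\vartheta_j,\varepsilon_j}]\le\varepsilon_j/2$ for all $\theta\in B(\vartheta_j,\delta(\vartheta_j,\varepsilon_j))$. The inequality passes to the closed convex hull, which gives (1).

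*Step 4: part (iii).* The weakly closed convex hull of a tight family is weakly compact. Its natural map into $\mathbb R^{\mathcal C_{\rm c}}$ is continuous and injective, and so identifies it with $\mathcal Q(\theta,\delta)$.

Assume (R), and use the radii $\delta(\theta,\varepsilon/3)$. Take a rule that satisfies (1) for the pairs $(\vartheta_j,\varepsilon_j/3)$, and let $Y$ be its median. Lemma 4.2 and Markov's inequality give (2).

Conversely, assume the condition with (2), and use the radii $\delta(\theta,\varepsilon/2)$. Take $Y$ for the pairs $(\vartheta_j,\varepsilon_j/2)$. By (9), the Borel weights $h_J(Y)$ satisfy (1) with right-hand side $\varepsilon_j/2$. The space $\mathcal C_{\rm c}$ is dense in $L^1(Q_1+\dots+Q_m)$. Approximate the vector $(h_J(Y))_J$ by functions from $\mathcal C_{\rm c}$, and compose the approximation with the Euclidean projection onto the probability simplex. Since this projection is Lipschitz and fixes the simplex, a sufficiently close approximation yields a rule that satisfies (1). □

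### 4.5 Proof of Theorem 2.3

(i) Choose $\delta(\theta,\varepsilon)$ no larger than the radius in (b″) for $\varepsilon/2$, and such that $\mathcal P:=\{\mathbb P^{\theta'}:\theta'\in B(\theta,\delta(\theta,\varepsilon))\}$ is weakly compact. By Prohorov's theorem, $\mathcal P$ is tight.

The map $\pi\mapsto\int P\,\pi(dP)$ is continuous and affine on the compact set of probability measures on $\mathcal P$. Its image is therefore compact and convex, and it contains $\mathcal P$. So every $Q\in\mathcal Q(\theta,\delta(\theta,\varepsilon))$, formed with $\mathcal C_{\rm c}$, is such a mixture. By (b″) and Fatou's lemma,
$$\limsup_{n\to\infty}Q[d(Y_n,U(\theta))>\varepsilon/2]\le\varepsilon/2 .$$
Given finitely many $Q_j$, condition (2) therefore holds with $Y=Y_n$ for large $n$. Parts (iii) and (ii) of Theorem 2.6, together with Lemma 2.1, prove the claim.

(ii) Let $(S_n)$ be the estimator from (i), and let $C_i\uparrow\Theta_0$ be compact sets. For $\varepsilon<1$, cover $C_i$ by finitely many of the balls in (b). As shown in Section 4.2, on each such ball $U$ stays within $\varepsilon$ of its value at the center. Hence, for large $n$,
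$$\sup_{\theta\in C_i}\mathbb P^\theta[d(S_n,U(\theta))>2\varepsilon]\le\varepsilon .$$
We can thus choose $n_1<n_2<\cdots$ with $\mathbb P^\theta[d(S_{n_i},U(\theta))>2^{-i}]\le2^{-i}$ for all $\theta\in C_i$.

For $n_i\le n<n_{i+1}$, put $S_n':=S_{n_i}$ and $c_n:=\max\{2^{-i},r_n\}$. For $n<n_1$, put $S_n':=S_n$ and $c_n:=1$. Then $(S_n')$ satisfies (b). By the Borel–Cantelli lemma, for each $\theta\in\Theta_0$ we have $d(S_n',U(\theta))\le c_n$ for all large $n$, $\mathbb P^\theta$-almost surely. Now apply Lemma 4.4 to $(S'_n)$, using its second formula in the convex case. □

### 4.6 Proof of Theorem 2.5

Let $\theta_*$ be a point without a compact neighborhood. Every ball around $\theta_*$ contains a countably infinite set that avoids $\theta_*$ and has no accumulation point in $\Theta$. Such a set is closed and has positive distance from $\theta_*$. Choose sets $D_j=\{\theta_{j,k}:k\in\mathbb N\}$, $j\ge0$, of this kind, enumerated without repetition, with
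$$D_{j+1}\subset B\big(\theta_*,\tfrac12d_\Theta(\theta_*,D_j)\big).$$
They are disjoint. The set $A:=\{\theta_*\}\cup\bigcup_jD_j$ is closed, and $\theta_*$ is its only non-isolated point. Put
$$U(\theta):=\min\{1,\ d_\Theta(\theta,\theta_*)/d_\Theta(\theta_*,D_0)\},$$
so that $U(\theta_*)=0$ and $U=1$ on $D_0$.

Define $g_i$ on $A$ by $g_i(\theta_*):=0$ and, for $j,k\ge1$,
$$g_i(\theta_{0,j}):=\mathbf 1\{i\ge j\},\qquad g_i(\theta_{j,k}):=\begin{cases}\mathbf 1\{i\ge j\},&i\le k,\\ U(\theta_{j,k}),&i>k.\end{cases}$$
For $j>i$ we have $0\le g_i\le U$ on $D_j$, so $g_i$ is continuous on $A$. Put $g_i:=U$ on the closed set $\{d_\Theta(\cdot,A)\ge1/i\}$, which is disjoint from $A$. By Tietze's theorem, $g_i$ extends to a continuous map $\Theta\to[0,1]$. For each $\theta$ we have $g_i(\theta)=U(\theta)$ for all large $i$. This proves the assertion about $\overline X_n$.

Suppose that some estimator $(S_n)$ is consistent and asymptotically robust. By Lemma 2.1 it satisfies (b) at $\theta_*$ with $\varepsilon=1/4$, for some $\delta$ and $n_0$. Choose $j\ge1$ with $D_j\subset B(\theta_*,\delta)$. The vector $(X_1,\dots,X_n)$ has the same law under $\theta_{0,j}$ as under $\theta_{j,n}$. Hence
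$$\mathbb P^{\theta_{0,j}}[|S_n|>1/4]=\mathbb P^{\theta_{j,n}}[|S_n|>1/4]\le1/4\qquad\text{for all }n\ge n_0 .$$
Since $U(\theta_{0,j})=1$, this contradicts consistency. □
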